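# Logarithmically Many Samples Solve a Stochastic Convex Program with a Sharp Minimum Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

When a convex population risk has a sharp minimum, empirical risk minimization (ERM) returns the exact minimizer once the sample is large enough. The available general bounds on this sample size are linear in the dimension $d$. We prove that $O(\kappa^2\log(d/\delta))$ samples suffice with probability $1-\delta$, where $\kappa$ is the ratio of the Lipschitz constant to the sharpness constant. The result needs no smoothness, separability or regularization. It holds for the $\ell_1$ norm, the Euclidean norm, and every other norm that embeds in $L_1$. We give matching lower bounds for $\ell_1$ in all dimensions, and for the Euclidean norm when $d$ exceeds a fixed power of $\kappa$. The proof examines the empirical risk at a single point. There, matrix concentration for the Hessian is replaced by a new dimension-free inequality for averages of random convex sets.

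## 1 Introduction

A stochastic program is usually solved by drawing $n$ samples and minimizing their average loss. This is ERM, also called sample average approximation. Shapiro and Homem-de-Mello (2000) showed that it can be exact. If the population risk grows linearly away from its minimizer $w^*$, then ERM returns $w^*$ itself for all large $n$. Such a *sharp* minimum occurs, for instance, in every two-stage linear program with finitely many scenarios and a unique solution.

How large must $n$ be? The standard non-asymptotic answer takes a union bound over all directions at $w^*$, and is linear in $d$ (Shapiro et al., 2009, Section 5.3). For general convex problems ERM does need $\Omega(d)$ samples (Feldman, 2016). Liu and Tong (2024) asked whether covering terms can be removed from the theory of sample average approximation, and removed them when the losses are strongly convex or a regularizer is added. To our knowledge, it has remained open whether exact recovery of a sharp minimum needs a sample size polynomial in $d$.

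We settle this question, motivated by a result of Yi, Wang and Ma (2022). They study smooth losses and assume curvature only of the population risk, and only at its minimizer. Matrix concentration transfers this curvature to the empirical Hessian at that one point, at a cost of $\log d$. Convexity then controls every empirical minimizer, and hence every convergent algorithm.

At a sharp minimum, the role of the Hessian passes to the subdifferential. The empirical subdifferential is a Minkowski average of random convex sets. Unlike an average of matrices, it can stay far from its mean until $n$ is of order $d$. We prove that it nevertheless comes *exponentially* close to each fixed point well inside the mean. Polynomially many such points surround the origin, and they certify that $w^*$ is the unique empirical minimizer.

Our results are as follows.

- For convex problems, the sample size for exact recovery falls from linear in $d$ to $O(\kappa^2\log(d/\delta))$.
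- This order is optimal. For fixed $\kappa$ we also determine the worst-case Euclidean sharpness of the empirical risk, which is of order $\min\{1,\sqrt{n/d}\}$ times that of the population risk.
- For weakly convex problems, any $K$ sharp population local minima are exact empirical local minima after $O(\kappa^2\log(Kd/\delta))$ samples.

## 2 Preliminaries

### 2.1 Notations and Assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants. For an i.i.d. sample $S=(z_1,\dots,z_n)$, the population and empirical risks are
$$R(w)=r(w)+\mathbb E f(w,z),\qquad R_S(w)=r(w)+\frac1n\sum_{i=1}^n f(w,z_i).$$
The loss $f(w,z)$ is finite, and integrable in $z$ for each $w\in\mathbb R^d$. The function $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper and convex. It contains the constraints and any deterministic cost, and need not be Lipschitz.

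**Assumption 1 (Norm).** There is a linear map $J:\mathbb R^d\to\mathbb R^D$ with $\|w\|\le\|Jw\|_1\le2\|w\|$ for all $w$.

One can take $D=d$ for $\ell_1$, and $D\le Cd$ for $\ell_2$ (Figiel et al., 1977). For any $d$-dimensional subspace of $L_1$, including $\ell_p$ with $1\le p\le2$, one can take $D\le Cd\log(2d)$ (Talagrand, 1990). In all these cases $\log(2D)\le C\log(2d)$.

**Assumption 2 (Convexity).** The function $f(\cdot,z)$ is convex for each $z$.

**Assumption 3 (Sharp Minimum).** There are $w^*\in\operatorname{dom}r$ and $\mu>0$ such that $R(w)-R(w^*)\ge\mu\|w-w^*\|$ in a neighborhood of $w^*$.

**Assumption 4 (Subgradients at the Minimum).** The variable $\Gamma(z)=\max\{\|g\|_*:g\in\partial f(w^*,z)\}$ satisfies $\mathbb E\exp(\Gamma/G)\le e$.

Assumption 4 holds for $G$-Lipschitz losses. We write $\kappa=\max\{1,G/\mu\}$. The individual losses need not be sharp, and need not be minimized at $w^*$.

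### 2.2 Subgradients and Exact Recovery

We use the standard formula for the subdifferential of a convex expectation (Shapiro et al., 2009, Chapter 7):
$$\partial R(w^*)=\partial r(w^*)+\{\mathbb E a(z): a\text{ integrable},\ a(z)\in\partial f(w^*,z)\}.\tag{1}$$
By convexity, Assumption 3 says that this set contains every $y$ with $\|y\|_*\le\mu$.

On the empirical side, choose any $g_i\in\partial r(w^*)+\partial f(w^*,z_i)$. Their average $\bar g$ satisfies
$$R_S(w^*+v)-R_S(w^*)\ge\langle\bar g,v\rangle\quad\text{for all }v.\tag{2}$$
It therefore suffices to find finitely many such averages whose convex hull contains a neighborhood of $0$. They are used only in the analysis, so their construction may depend on $w^*$ and on the distribution of $z$.

## 3 Exact Recovery under Convex Problems

### 3.1 Averages of Random Convex Sets

The following theorem takes the place of matrix concentration. Its bound does not involve $D$.

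**Theorem 1.** *Let $\mathcal K(z)\subseteq\mathbb R^D$ be convex. Suppose that for every $s\in\{\pm1\}^D$ there is a measurable $g_s(z)\in\mathcal K(z)$ with*
$$\mathbb E g_s(z)=s,\qquad\|g_s(z)-s\|_\infty\le M(z),$$
*where $\mathbb E\exp(M/\sigma)\le e$ and $\sigma\ge1$. Let $n\ge240\sigma^2$. Then for every $y\in[-1,1]^D$ there is a measurable $q(S)\in\frac1n\sum_{i=1}^n\mathcal K(z_i)$ such that*
$$\max_{j\le D}\ \mathbb E\Big(q_j-\frac{y_j}{16}\Big)^2\le\exp\Big(-\frac{n}{1920\,\sigma^2}\Big).$$

The proof is in Appendix A. As in the golfing scheme of Gross (2011), fresh samples are used to correct the residual left by earlier ones. The difficulty is that correcting one coordinate can add noise to all the others. A direct argument in $\ell_\infty$ therefore spends about $\sigma^2\log D$ samples on each halving of the residual, which leads to $\log^2D$ in total.

We avoid this loss by mixing the residual with independent copies of itself before choosing the correction. The added noise is then controlled by the second moments of the coordinates, rather than by the largest coordinate. The mixing creates an offset, which a telescoping sum removes.

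### 3.2 Sample Size under Convex Problems

**Theorem 2.** *Under Assumptions 1–4, let $\delta\in(0,1)$ and $n\ge C\kappa^2\log(2D/\delta)$. With probability at least $1-\delta$,*
$$R_S(w)-R_S(w^*)\ge\mu_n\|w-w^*\|\quad\text{for all }w,\qquad \mu_n=c\,\mu\min\Big\{1,\sqrt{\frac{n}{\kappa^2D}}\Big\}.\tag{3}$$
*In particular, $w^*$ is the unique minimizer of $R_S$.*

The theorem is proved in Appendix B.1. It gives a guarantee for any optimization method, with no restriction on step sizes or the number of iterations.

**Corollary 1.** *Suppose also that the losses are $G$-Lipschitz. On the event (3), every $w_t$ with $R_S(w_t)-\min R_S\le\epsilon(t)$ satisfies*
$$\|w_t-w^*\|\le\frac{\epsilon(t)}{\mu_n},\qquad R(w_t)-R(w^*)\le\Big(1+\frac{2G}{\mu_n}\Big)\epsilon(t).$$

The first bound is (3). The second follows because $\mathbb Ef(\cdot,z)-\frac1n\sum_if(\cdot,z_i)$ is $2G$-Lipschitz. No statistical error remains as $\epsilon(t)\to0$.

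**Comparison.** For Lipschitz losses, the covering argument in Shapiro et al. (2009) requires $\tilde O(\kappa^2d)$ samples. The general ERM bound of Carmon et al. (2024), applied to the directional derivatives at $w^*$, improves this to $\tilde O(\kappa d+\kappa^2)$ in the Euclidean case. Theorem 2 is exponentially better in $d$. In $\ell_1$, its sample size is what a sum of $d$ unrelated one-dimensional problems would need. Thus arbitrary convex coupling between the coordinates costs only a constant factor.

### 3.3 Lower Bounds under Convex Problems

**Theorem 3.** *There are absolute constants $c,C,d_0,\delta_0>0$ for which the following hold whenever $\kappa=G/\mu\ge34$. All the instances satisfy Assumptions 2–4, have $G$-Lipschitz losses, and have the unit ball as their feasible set.*

*(i) Let the norm be $\ell_1$ with any $d\ge1$, or $\ell_2$ with $d\ge\max\{\kappa^5,d_0\}$. Let $\delta\le\delta_0$ and $n\le c\kappa^2\log(d/\delta)$. There is an instance on which, with probability greater than $\delta$, every empirical minimizer is at distance $1$ from $w^*$ and has excess risk at least $\mu$.*

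*(ii) Let the norm be $\ell_2$ and $d\ge2$. For every $n$ there is an instance on which, for every sample, the inequality in (3) can hold only with a constant $\mu_n\le CG\sqrt{n\log\kappa/d}$.*

The proof is in Appendix B.2. In the ranges of part (i), the sample complexity of exact recovery by ERM is therefore
$$\Theta\big(\kappa^2\log(d/\delta)\big).$$
The Euclidean case needs a new construction. The form $\kappa d+\kappa^2$ might suggest the answer $\kappa\log d+\kappa^2$, and part (i) rules this out.

Part (ii) shows that $\mu_n$ in (3) has the optimal order for fixed $\kappa$. It also shows that uniform convergence of the directional derivatives cannot yield Theorem 2. When $\log d\ll n\ll d$, the empirical risk can be almost flat in some direction and still have exactly the right minimizer.

## 4 Exact Recovery under Non-Convex Problems

Let the norm be Euclidean. We replace Assumption 2 by weak convexity: $f(\cdot,z)+\frac\beta2\|\cdot\|^2$ is convex for some $\beta>0$. The subdifferential at a point $w$ is that of the convex function obtained by adding $\frac\beta2\|\cdot-w\|^2$.

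**Corollary 2.** *Let $w_1^*,\dots,w_K^*$ satisfy Assumptions 3 and 4, and let $n\ge C\kappa^2\log(2Kd/\delta)$. With probability at least $1-\delta$, every $w_k^*$ is a strict local minimum of $R_S$. Moreover, $R_S$ has no other stationary point at distance less than $\mu_n/\beta$ from it.*

The proof is in Appendix C.

**Comparison.** Yi et al. (2022) place an empirical local minimum near each non-degenerate population local minimum of a smooth risk. Under sharpness the two points coincide, and the losses need not be differentiable. Corollary 2 makes no claim about stationary points outside these neighborhoods.

## 5 Related Works

**Exact recovery.** Shapiro and Homem-de-Mello (2000) proved finite convergence with an exponentially small failure probability. Shapiro et al. (2002) related the asymptotic exponent to a condition number built from directional variances. Our $\kappa$ is a different quantity, since it controls the full norm of the subgradients. Avetisyan et al. (2026) survey sample sizes under growth conditions. Restarted stochastic methods converge geometrically on sharp problems (Davis et al., 2019), but those results concern particular algorithms and do not locate the empirical minimizer.

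**Generalization of ERM.** Shalev-Shwartz et al. (2009) gave an $\Omega(\log d)$ lower bound for convex ERM. Feldman (2016) raised it to $\Omega(d)$, and Burla and Livni (2026) showed that all empirical minimizers can fail in linear dimension. Zhang et al. (2017) assume strong convexity of the population risk, and their dimension-free rates for general smooth losses require $n\gtrsim d$. Yi et al. (2022) obtain logarithmic dependence on $d$ using Lipschitz Hessians. We share with them the reduction to one point and the use of an infeasible auxiliary iteration.

**Random sets and certificates.** The law of large numbers for Minkowski averages is due to Artstein and Vitale (1975). Building a certificate from successive independent batches is due to Gross (2011), for linear measurements. Lemma 1 below rests on the classical bound for the correlation between a sum and one of its summands (Efron and Stein, 1981; Dembo et al., 2001). The blocking in Lemma 3 is a standard device for approximating a ball by a polytope with few vertices.

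## 6 Conclusion

A sharp minimum of a convex population risk is recovered exactly from $O(\kappa^2\log(d/\delta))$ samples. This is optimal in $\ell_1$ and in high-dimensional Euclidean space. We have not determined the Euclidean sample complexity for $d<\kappa^5$. We also have not treated non-unique minimizers, or norms that fail Assumption 1, such as the nuclear norm.

## A Proof of Theorem 1

We need two lemmas. For a distribution $\pi$ and a function $F$ on $\{\pm1\}^D$, write $\pi F=\sum_s\pi(s)F(s)$.

**Lemma 1.** *Let $X$ be a random vector in $[-1,1]^D$ and $p=\max_j\mathbb EX_j^2$. There are a distribution $\pi$ on $\{\pm1\}^D$ with mean zero, a measurable family of distributions $Q_x$ on $\{\pm1\}^D$, and numbers $c_j\in[1/2,1]$, all determined by the law of $X$, such that*
$$\sum_sQ_x(s)s_j=c_j\sin x_j,\qquad\mathbb E(Q_XF-\pi F)^2\le2p\,\pi(F^2)\quad\text{for every real }F.$$

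*Proof.* For $u\in\mathbb R^D$, let $\nu_u$ be the product distribution on $\{\pm1\}^D$ with means $\sin u_j$. If $p=0$, take $Q_x=\nu_x$ and $\pi=\nu_0$.

Otherwise put $N=\lceil1/p\rceil$. Let $Z_1,\dots,Z_N$ be independent copies of $\varepsilon X$, where $\varepsilon$ is an independent uniform sign. With $U=Z_2+\dots+Z_N$, define
$$Q_x=\mathbb E\,\nu_{x+U},\qquad\pi=\mathbb E\,\nu_{Z_1+U}.$$
By symmetry, $\pi$ has mean zero and $\mathbb E\sin(x_j+U_j)=c_j\sin x_j$, where
$$1\ge c_j=\mathbb E\cos U_j\ge1-(N-1)p/2\ge1/2.$$

Let $H=\nu_{Z_1+U}F$ and $\varphi(x)=Q_xF-\pi F$. Since $H$ is symmetric in the $Z_l$, we have $\mathbb E[H\mid Z_l]-\mathbb EH=\varphi(Z_l)$ for each $l$. These variables are independent and centered. Expanding $\mathbb E\big(H-\mathbb EH-\sum_l\varphi(Z_l)\big)^2\ge0$ gives
$$N\,\mathbb E\varphi(Z_1)^2\le\operatorname{Var}H\le\pi(F^2).$$
Finally, $\mathbb E\varphi(X)^2\le2\,\mathbb E\varphi(Z_1)^2$ and $1/N\le p$. ∎

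From now on, assume the hypotheses of Theorem 1. For a random vector $x\in\mathbb R^D$, set
$$\lambda=\frac1{80\sigma^2},\qquad\psi(t)=\cosh(\lambda t)-1,\qquad V(x)=\max_j\mathbb E\psi(x_j).$$
Since $2\lambda\sigma\le1/40$ and $t^2e^{t/40}\le0.6\,e^t$ for $t\ge0$,
$$\mathbb E[M^2e^{2\lambda M}]\le2\sigma^2.\tag{4}$$

**Lemma 2.** *Let $x$ be independent of $z$, with $V(x)<\infty$. Apply Lemma 1 to $X=(\tanh(\lambda x_j))_j$, and define*
$$g=\sum_sQ_X(s)g_s(z),\qquad b(z)=\sum_s\pi(s)g_s(z),\qquad x'=x-g+b(z).$$
*Then $g\in\mathcal K(z)$, $\mathbb Eb(z)=0$, $\|b(z)\|_\infty\le M(z)$, and $V(x')\le(1-\lambda/4)V(x)$.*

*Proof.* The first claim is convexity of $\mathcal K(z)$. The next two hold because $\pi$ has mean zero, so that $b=\sum_s\pi(s)(g_s-s)$.

Fix $j$ and let $F_z(s)=g_s(z)_j-s_j$. Then $x'_j=u-\xi$, where
$$u=x_j-c_j\sin X_j,\qquad\xi=Q_XF_z-\pi F_z.$$

*The drift.* We claim that
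$$\psi(u)\le e^{-0.4\lambda}\psi(x_j).\tag{5}$$
This is clear for $x_j=0$, and by symmetry we may assume $x_j>0$. Then $0.4\tanh(\lambda x_j)\le x_j-u\le\lambda x_j$, so $0<u<x_j$. The derivative of $\log(\cosh t-1)$ is $\coth(t/2)$, which decreases on $t>0$. Hence
$$\log\frac{\psi(x_j)}{\psi(u)}\ge\lambda(x_j-u)\coth(\lambda x_j/2)\ge0.4\lambda.$$

*The noise.* For fixed $x$ we have $\mathbb E_z\xi=0$ and $|\xi|\le2M$. Taylor's formula and the bound $\cosh(a+h)\le e^{|h|}\cosh a$ give
$$\mathbb E_z\psi(u-\xi)\le\psi(u)+\lambda^2v(x)\,(1+\psi(u)),\qquad v(x)=\tfrac12\mathbb E_z[\xi^2e^{2\lambda M}].$$
By (4), $v(x)\le4\sigma^2$ for every $x$. A better bound holds on average. Apply Lemma 1 to $F_z$ for each fixed $z$, and use $X_j^2\le\lambda^2x_j^2\le2\psi(x_j)$. This gives
$$\mathbb Ev(x)\le p\,\mathbb E[M^2e^{2\lambda M}]\le2p\sigma^2\le4\sigma^2V(x).$$

Combining both bounds on $v$ with (5),
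$$\mathbb E\psi(x_j')\le\big(e^{-0.4\lambda}+8\lambda^2\sigma^2\big)V(x)\le(1-0.35\lambda+0.1\lambda)V(x).\qquad∎$$

The function $b$ depends on the *law* of $x$, but not on its value. This is what allows the samples to be reused below.

**Proof of Theorem 1.** Split the indices into two sets $I_1,I_2$, each of size between $n/3$ and $2n/3$. We perform rounds $t=1,2,\dots$, using $I_1$ in odd rounds and $I_2$ in even rounds. Put $a^{(0)}=0$.

Round $t$ starts from the residual
$$x=\frac n{32}\,y-a^{(t-1)}$$
and applies Lemma 2 once for each sample in its half, in a fixed order. Let $g_i^{(t)}$ and $b_i^{(t)}(z_i)$ be the resulting vectors, and let $x^{(t)}$ be the final residual. Summing over this half, define
$$q^{(t)}=\sum_ig_i^{(t)},\qquad a^{(t)}=\sum_ib_i^{(t)}(z_i).$$

The functions $b_i^{(t)}$ are deterministic. Thus $a^{(t)}$ is a sum of independent centered vectors, and it depends only on the half used in round $t$. By induction, each round starts from a vector independent of its own samples, and every application of Lemma 2 has the required independence. The updates sum to
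$$q^{(t)}=\frac n{32}\,y+a^{(t)}-a^{(t-1)}-x^{(t)}.\tag{6}$$

By (4), each coordinate $b$ of a summand of $a^{(t-1)}$ satisfies $\mathbb Ee^{\pm\lambda b}\le1+\lambda^2\sigma^2\le e^{\lambda/80}$. There are at most $2n/3$ summands, so every round starts with
$$V\le\exp\big(\lambda n(\tfrac1{32}+\tfrac1{120})\big).$$
It then takes at least $n/3$ steps, which multiply $V$ by at most $e^{-\lambda n/12}$. Hence $V(x^{(t)})\le e^{-\lambda n/24}$, and
$$\|x_j^{(t)}\|_{L_2}\le\frac{\sqrt2}\lambda\,e^{-\lambda n/48}.\tag{7}$$

Let $q=\frac1{nT}\sum_{t=1}^{2T}q^{(t)}$. Each index occurs in exactly $T$ rounds, so $q\in\frac1n\sum_i\mathcal K(z_i)$ by convexity. Summing (6),
$$q-\frac y{16}=\frac{a^{(2T)}}{nT}-\frac1{nT}\sum_{t=1}^{2T}x^{(t)}.$$
By (4) and (7), each coordinate of the right side has $L_2$ norm at most
$$\frac{\sqrt2\,\sigma}T+\frac{2\sqrt2}{\lambda n}\,e^{-\lambda n/48}.$$
Since $\lambda n\ge3>2\sqrt2$, this is at most $e^{-\lambda n/48}$ for a large enough deterministic $T$. Squaring proves the theorem. ∎

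## B Proofs in Sections 3.2 and 3.3

### B.1 Proof of Theorem 2

We first choose the points to which Theorem 1 will be applied.

**Lemma 3.** *For every integer $1\le k\le D$ there is $Y\subseteq\{\pm1\}^D$ with $|Y|\le2^k(D+1)^4$ and*
$$\max_{y\in Y}\langle y,v\rangle\ge\alpha\|v\|_1\quad\text{for all }v,\qquad\alpha=\sqrt{k/(6D)}.$$

*Proof.* By Carathéodory's theorem, some random sign vector $s$ takes at most $(D+1)^4$ values and has the same moments up to order four as a uniform one. Then $\mathbb E\langle s,u\rangle^2=\|u\|_2^2$ and $\mathbb E\langle s,u\rangle^4\le3\|u\|_2^4$. Hölder's inequality gives $\mathbb E|\langle s,u\rangle|\ge\|u\|_2/\sqrt3$.

Partition the coordinates into $k$ blocks of size at most $2D/k$. Form $Y$ from the values of $s$ by flipping the signs of whole blocks in all possible ways. If $v_B$ denotes the restriction of $v$ to block $B$, then
$$\max_{y\in Y}\langle y,v\rangle\ge\sum_B\mathbb E|\langle s,v_B\rangle|\ge\frac1{\sqrt3}\sum_B\|v_B\|_2\ge\alpha\|v\|_1.\qquad∎$$

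**Proof of Theorem 2.** By Assumption 1, $\|J^\top s\|_*\le2\|s\|_\infty$. By Assumption 1 and the Hahn–Banach theorem, every $\xi\in\mathbb R^d$ has a preimage $\Lambda(\xi)$ under $J^\top$ with $\|\Lambda(\xi)\|_\infty\le\|\xi\|_*$. We make $\Lambda$ Borel by minimizing first the $\ell_\infty$ norm and then the $\ell_2$ norm. Define the convex set
$$\mathcal K(z)=\big\{g\in\mathbb R^D:\tfrac\mu2J^\top g\in\partial r(w^*)+\partial f(w^*,z)\big\}.$$

For each sign vector $s$, the vector $\frac\mu2J^\top s$ lies in $\partial R(w^*)$. By (1), it equals $r_s+\mathbb Ea_s$ with $r_s\in\partial r(w^*)$ and $a_s(z)\in\partial f(w^*,z)$. Put
$$g_s(z)=s+\frac2\mu\big(\Lambda(a_s(z))-\mathbb E\Lambda(a_s)\big).$$
Then $\mathbb Eg_s=s$ and $\frac\mu2J^\top g_s(z)=r_s+a_s(z)$, so $g_s(z)\in\mathcal K(z)$.

Jensen's inequality gives $\mathbb E\Gamma\le G$, so $\|g_s-s\|_\infty\le M:=2(\Gamma+G)/\mu$. With $\sigma=4\kappa$,
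$$\mathbb Ee^{M/\sigma}\le\mathbb Ee^{(\Gamma+G)/(2G)}\le e.$$
Thus Theorem 1 applies.

Let $\ell=n/(1920\sigma^2)$ and $k=\min\{D,\lfloor\ell/2\rfloor\}$. For a large enough constant $C$ in the theorem, $k\ge1$. Take $Y$ and $\alpha$ from Lemma 3, and let $q_y$ be given by Theorem 1. By Markov's inequality and a union bound, the event
$$\|q_y-y/16\|_\infty\le\alpha/32\quad\text{for all }y\in Y$$
fails with probability at most
$$|Y|\,D\,\frac{1024}{\alpha^2}\,e^{-\ell}\le6144\,(D+1)^6e^{-\ell/2}\le\delta.$$
On this event, (2) gives for every $v$
$$R_S(w^*+v)-R_S(w^*)\ge\frac\mu2\max_{y\in Y}\langle q_y,Jv\rangle\ge\frac\mu2\Big(\frac\alpha{16}-\frac\alpha{32}\Big)\|Jv\|_1\ge\frac{\mu\alpha}{64}\|v\|.$$
Since $k\ge c\min\{D,n/\kappa^2\}$, this is (3). ∎

### B.2 Proof of Theorem 3

In all the instances $w^*=0$, and the risks are positively homogeneous apart from the constraint $\|w\|\le1$. If $R_S$ takes a negative value, every empirical minimizer therefore has norm $1$ and excess risk at least $\mu$.

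**The $\ell_1$ case and the confidence term.** We use the standard binomial lower bound. An average $\bar\xi$ of $n$ independent uniform signs satisfies $\mathbb P(|\bar\xi|>t)\ge c_1e^{-C_1nt^2}$ for $0\le t\le1/4$, with absolute constants $c_1,C_1$.

Take $r=\mu\|w\|_1$ on the unit ball and $f(w,\xi)=G\langle\xi,w\rangle$, with $\xi$ uniform on $\{\pm1\}^d$. Then $R_S$ takes a negative value whenever some coordinate has $|\bar\xi_j|>1/\kappa$. If $n\le\kappa^2\log(d/\delta)/(2C_1)$, the coordinates do so independently, each with probability at least $c_1\sqrt{\delta/d}$. The failure probability is at least $1-e^{-c_1\sqrt\delta}$, which exceeds $\delta$ for $\delta\le\delta_0$. This proves (i) for $\ell_1$.

For $\ell_2$, the same argument with $r=\mu\|w\|_2$ and $f=G\xi_1w_1$ covers $n\le c\kappa^2\log(1/\delta)$. For (i) it remains to cover $n\le c\kappa^2\log d$. We build an instance in a space of very large dimension, and then compress it. All unmarked norms below are Euclidean.

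**Step 1: the large instance.** Put $\gamma=34/\kappa\le1$ and $m=\lceil16n/\gamma^2\rceil$. Let $\mathcal F$ be the family of subsets of $\{1,\dots,m\}$ with at most $n$ elements, so $|\mathcal F|\le(em/n)^n\le\kappa^{2n}$. For $v\in\mathbb R^{\mathcal F}$ and $z\in\{1,\dots,m\}$, define the seminorm
$$h_z(v)=\Big(\sum_{B\in\mathcal F,\ z\notin B}(v_{B\cup\{z\}}-\gamma v_B)^2\Big)^{1/2}\le2\|v\|,$$
where coordinates outside $\mathcal F$ are zero.

Let $v^z$ be the restriction of $v$ to the sets containing $z$. The triangle inequality gives $h_z(v)\ge\gamma\|v\|-2\|v^z\|$. For uniform $z$ we have $\mathbb E\|v^z\|^2\le(n/m)\|v\|^2$. Hence
$$\mathbb Eh_z(v)\ge\gamma\|v\|/2.\tag{8}$$

For $A\in\mathcal F$, define the unit vector
$$u_A=(1+\gamma^2)^{-|A|/2}\sum_{B\subseteq A}\gamma^{|B|}e_B.$$
It satisfies
$$h_z(u_A)=0\ \text{ for }z\in A,\qquad(u_A)_\emptyset\ge e^{-\gamma^2n/2}.\tag{9}$$
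The $u_A$ are triangular with respect to inclusion, so they form a basis. Let $N(v)$ be the $\ell_1$ norm of the coefficients of $v$ in this basis.

**Step 2: compression.** We use the matrix deviation inequality (Liaw et al., 2017). For a standard Gaussian matrix $W$ with $k$ rows, a standard Gaussian vector $g$, and a bounded set $\mathcal T$,
$$\mathbb E\sup_{v\in\mathcal T}\big|\|Wv\|-\sqrt k\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|.$$
For $\mathcal T=\{N\le1\}$, the last expectation is at most $\sqrt{2\log(2|\mathcal F|)}$. Taking $k=d-1$, we obtain a linear map $P:\mathbb R^{\mathcal F}\to\mathbb R^{d-1}$ with
$$\big|\|Pv\|-\|v\|\big|\le\rho N(v)\quad\text{for all }v,\qquad\rho=C\sqrt{n\log\kappa/d}.\tag{10}$$
Put $\Phi v=(v_\emptyset,Pv)\in\mathbb R^d$ and
$$\tilde h_z(w)=\min_v\big\{h_z(v)+\|w-\Phi v\|+\rho N(v)\big\}.$$
This is a seminorm, and $v=0$ shows that $\tilde h_z(w)\le\|w\|$. We claim that
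$$\mathbb E\tilde h_z(w)\ge\gamma\|w\|/17.\tag{11}$$

Fix $w$, write $a_z=\tilde h_z(w)$ and $\bar a=\mathbb Ea_z$, and let $v(z)$ attain the minimum. Choose $z_0$ with $a_{z_0}\le\bar a$, and put $v^\circ=v(z_0)$. By (10),
$$\|v(z)-v^\circ\|\le\|\Phi v(z)-\Phi v^\circ\|+\rho N(v(z)-v^\circ)\le a_z-h_z(v(z))+\bar a.$$
Therefore $h_z(v^\circ)\le h_z(v(z))+2\|v(z)-v^\circ\|\le2a_z+2\bar a$. Averaging over $z$ and using (8) gives $\|v^\circ\|\le8\bar a/\gamma$. By (10) again,
$$\|w\|\le\|w-\Phi v^\circ\|+2\|v^\circ\|+\rho N(v^\circ)\le\bar a+16\bar a/\gamma,$$
which proves (11).

**Step 3: the loss.** Let $r$ be the indicator of the unit ball. Let $\varepsilon$ be uniform on $[-1,1]$ and independent of $z$, and set
$$f(w,(z,\varepsilon))=\frac G2\big(\tilde h_z(w)+\varepsilon w_1\big).$$
This loss is convex and $G$-Lipschitz. By (11), $R(w)\ge G\gamma\|w\|/34=\mu\|w\|$.

Let $A$ be the set of sampled values of $z$. Take $x=\pm\Phi u_A$, with the sign chosen so that $\bar\varepsilon x_1\le0$. By (9), $\tilde h_{z_i}(x)\le\rho$ for every $i$, and so
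$$\frac1n\sum_if(x,(z_i,\varepsilon_i))\le\frac G2\big(\rho-|\bar\varepsilon|\,e^{-\gamma^2n/2}\big).\tag{12}$$

*Part (ii).* By (10), $\|x\|\ge1-\rho$. If $\rho\le1/2$, then (12) shows that the empirical slope in direction $x$ is at most $G\rho$. If $\rho>1/2$, every slope is at most $G\le2G\rho$.

*Part (i).* The variable $\bar\varepsilon$ is log-concave with variance $1/(3n)$, so its density is at most $\sqrt{3n}$. The right side of (12) is therefore negative except with probability
$$2\sqrt{3n}\,\rho\,e^{\gamma^2n/2}.$$
Suppose $n\le(\log d)/(10\gamma^2)$ and $d\ge\kappa^5$. Then $e^{\gamma^2n/2}\le d^{1/20}$ and $n\le d^{2/5}\log d$, so this probability is at most $Cd^{-1/20}(\log d)^{3/2}$. It is below $1/2$ for $d\ge d_0$. Since $1/\gamma^2=\kappa^2/34^2$, this covers $n\le c\kappa^2\log d$. ∎

## C Proof in Section 4

Apply Theorem 2, with confidence $\delta/K$, to the convex losses $f(w,z)+\frac\beta2\|w-w_k^*\|^2$. They satisfy Assumptions 3 and 4 with the same constants. Call their empirical risk $\tilde R_S$. Then, simultaneously for all $k$,
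$$R_S(w)-R_S(w_k^*)\ge\mu_n\|w-w_k^*\|-\frac\beta2\|w-w_k^*\|^2,$$
so $w_k^*$ is a strict local minimum.

If $w$ is stationary for $R_S$, then $\beta(w-w_k^*)\in\partial\tilde R_S(w)$. Convexity gives
$$\beta\|w-w_k^*\|^2\ge\tilde R_S(w)-\tilde R_S(w_k^*)\ge\mu_n\|w-w_k^*\|.$$
Hence $w=w_k^*$ or $\|w-w_k^*\|\ge\mu_n/\beta$. ∎

## D Examples

**Example 1 (Two-stage linear programs).** Let $r$ be polyhedral. For a scenario $z=(q,h,A,T)$ with $q\ge0$, let
$$f(w,z)=\min_{u\ge0}\big\{\langle q,u\rangle+G_0\|h-Tw-Au\|_1\big\}.$$
If the columns of $T$ have $\ell_1$ norm at most $\tau$, the loss is $G_0\tau$-Lipschitz in $\ell_1$, whatever the size of the second stage. With finitely many scenarios and a unique solution, Assumption 3 holds for some $\mu>0$. Then $O(\kappa^2\log(d/\delta))$ sampled scenarios give the exact solution. Here $\mu$ depends on the instance and may itself be small.

**Example 2 (Recovery with outliers).** Let $\mathcal W$ be a convex set containing $w^*$. Let $N_z\le\|\cdot\|$ be a random seminorm with $\mathbb EN_z(v)\ge\theta\|v\|$ for $v\in\mathcal W-w^*$. Independently of $N_z$, a sample is corrupted with probability $\eta<1/2$. Put $x_z=w^*$ for clean samples, and let $x_z$ be arbitrary but integrable otherwise.

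For the loss $f(w,z)=N_z(w-x_z)$ on $\mathcal W$, the triangle inequality gives $G=1$ and $\mu=(1-2\eta)\theta$. In any norm that embeds in $L_1$, ERM therefore recovers $w^*$ exactly from
$$O\Big(\frac{\log(d/\delta)}{(1-2\eta)^2\theta^2}\Big)$$
samples, regardless of the size of the outliers.
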